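\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,plainpages=false,pdfpagelabels]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\limn}{\lim\limits_{n\to\infty}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\midp}{mid}

\title{A sharp iterated-logarithm test for the asymptotic regularity of the Tikhonov-Mann iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We study the Tikhonov-Mann iteration $(x_n)$ of a nonexpansive mapping with a fixed point, with $\lambda_n=\lambda\in(0,1)$ and $\beta_n=1-\frac1{n+1}$. For these parameters, Cheval and Leu\c{s}tean computed quadratic rates of asymptotic regularity. We determine how slowly a single orbit in a CAT(0) space can settle down. Given a nonincreasing positive sequence $(\eps_n)$, some orbit satisfies $d(x_n,x_{n+1})\geq \eps_n/n$ for all large $n$ if and only if $\sum \eps_n^2/(n\ln n)<\infty$. When the series converges, such an orbit exists already in $\R^3$. Moreover, for anchors within distance $1$ of a fixed point, the worst-case value of $\min_{1\leq i\leq n} i\,d(x_i,x_{i+1})$ is $(1+o(1))/\sqrt{\log_2\ln n}$. The same test holds for the Tikhonov versions of the Douglas-Rachford and forward-backward algorithms in Hilbert spaces, with a constant relaxation parameter in the interior of its admissible range.\\

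\noindent {\em Keywords:} Tikhonov-Mann iteration; Halpern iteration; Rates of asymptotic regularity; Lower bounds; CAT(0) spaces; Douglas-Rachford algorithm.\\

\noindent {\it Mathematics Subject Classification 2020}: 47J25, 47H09, 53C23.
\end{abstract}

\section{Introduction}

Let $C$ be a convex subset of a normed space or, more generally, of a $W$-hyperbolic space \cite{Koh05}, and let $T:C\to C$ be a nonexpansive mapping whose set of fixed points $Fix(T)$ is nonempty. The \emph{Tikhonov-Mann iteration} with anchor $u\in C$ and starting point $x_0\in C$ is
\begin{equation}\label{def-TM}
u_n=(1-\beta_n)u+\beta_nx_n,\qquad x_{n+1}=(1-\lambda_n)u_n+\lambda_nTu_n,
\end{equation}
where $\lambda_n,\beta_n\in[0,1]$. Cheval and Leu\c{s}tean \cite{CheLeu22} introduced it as a nonlinear form of a Hilbert space method studied by Bo\c t, Csetnek and Meier \cite{BotCseMei19}. A \emph{rate of asymptotic regularity} is a function $\Sigma:\N\to\N$ such that $d(x_n,x_{n+1})\leq\frac1{k+1}$ for all $n\geq\Sigma(k)$. The main example of \cite{CheLeu22} is the following.

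\begin{theorem}[{\cite[Corollary~4.3]{CheLeu22}}]\label{thm-CL}
Let $\lambda_n=\lambda\in(0,1]$ and $\beta_n=1-\frac1{n+1}$. If $p\in Fix(T)$ and $K$ is a positive integer with $d(x_0,p),d(u,p)\leq K$, then $144K^2(k+1)^2+6K(k+1)$ is a rate of asymptotic regularity of $(x_n)$.
\end{theorem}

This bounds the steps $d(x_n,x_{n+1})$ by $O(1/\sqrt n)$. Bounds of order $1/n$ are now known: in $W$-hyperbolic spaces for $\beta_n=1-\frac2n$ \cite{CheKohLeu23}, and in Hilbert spaces for the parameters of Theorem~\ref{thm-CL}, by a theorem of Lieder \cite{Lie21}. The order $1/n$ cannot be improved uniformly, as a plane rotation through an angle depending on $n$ shows. For $\lambda<1$, however, each fixed rotation has steps of order $1/n^2$ in the long run. So these examples do not tell how slow \emph{one} orbit can be, or for how long.

We answer both questions in CAT(0) spaces, for $\lambda_n=\lambda\in(0,1)$ and $\beta_n=1-\frac1{n+1}$.
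\begin{enumerate}
\item Every orbit satisfies $\sum \frac n{\ln n}\,d^2(x_n,x_{n+1})<\infty$, with a uniform bound on the sum (Theorem~\ref{thm-sum}).
\item This is the only obstruction to a monotone lower bound on $n\,d(x_n,x_{n+1})$, and every lower bound compatible with it is realized by a nonexpansive mapping of $\R^3$ (Theorem~\ref{thm-test}). In particular, an orbit with
\[
d(x_n,x_{n+1})\geq\frac1{n(\ln\ln n)^r}\quad\text{for all large }n
\]
exists if and only if $r>\frac12$.
\item Let $d(u,p)\leq1$. In the worst case, the first index $n\geq1$ with $d(x_n,x_{n+1})\leq\frac1{kn}$ is $\exp\big(2^{(1+o(1))k^2}\big)$ (Theorem~\ref{thm-loglog}).
\end{enumerate}
Thus the linear rate is beaten by any given factor on every orbit, but this can take doubly exponential time. The two restrictions are needed: the first statement fails for $\lambda=1$, and it fails in general normed spaces.

The upper bounds come from a family of monotone quantities, one for each lag $g$, which measure the distances $d(x_m,x_{m+g})$. Around time $g^2$ the orbit is almost straight on stretches of length $g$, so the quantities of lags $g$ and $1$ almost agree there. This links the steps before time $g$ to the growth of a bounded monotone sequence up to about time $g^2$. The iterated logarithm counts how often one can square $g$.

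\section{CAT(0) spaces}

In a geodesic space, we write $(1-t)x+ty$ for the point at distance $t\,d(x,y)$ from $x$ on a geodesic from $x$ to $y$, and $\midp(x,y)$ when $t=\frac12$. A \emph{CAT(0) space} is a geodesic space $(X,d)$ in which
\begin{equation}\label{CN}
d^2(z,(1-t)x+ty)\leq(1-t)d^2(z,x)+t\,d^2(z,y)-t(1-t)d^2(x,y)
\end{equation}
for all $x,y,z\in X$ and $t\in[0,1]$. Completeness is not assumed. Geodesics in such a space are unique, and
\begin{equation}\label{convex}
t\mapsto d\big((1-t)x+ty,(1-t)z+tw\big)\quad\text{is convex on }[0,1]
\end{equation}
for all $x,y,z,w\in X$; see \cite[Chapters~II.1 and II.2]{BriHae99}. In particular, $X$ is $W$-hyperbolic, and $d(\midp(x,y),\midp(x,z))\leq\frac12d(y,z)$. Hilbert spaces are CAT(0) spaces.

Let $X$ be a CAT(0) space.

\begin{lemma}\label{lem-rays}
Let $u,x,y\in X$, $a,b\in[0,1]$, $x'=(1-a)u+ax$ and $y'=(1-b)u+by$. Then
\begin{align}
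d(x',y')&\leq d(x,y)+|b-a|\,d(u,x),\label{rays1}\\
d^2(x',y')&\leq ab\,d^2(x,y)+(b-a)\big(b\,d^2(u,y)-a\,d^2(u,x)\big).\label{rays2}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{rays1}, pass through the point $(1-b)u+bx$ and use \eqref{convex}. For \eqref{rays2}, substitute the second of the following instances of \eqref{CN} into the first:
\begin{align*}
d^2(x',y')&\leq(1-b)a^2d^2(u,x)+b\,d^2(x',y)-b(1-b)d^2(u,y),\\
d^2(x',y)&\leq(1-a)d^2(u,y)+a\,d^2(x,y)-a(1-a)d^2(u,x).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem-polygon}
Let $w_0,\ldots,w_N\in X$ and $e_j=d(w_j,\midp(w_{j-1},w_{j+1}))$. Then
\[
d(w_0,w_N)\geq N\Big(d(w_0,w_1)-2\sum_{j=1}^{N-1}e_j\Big).
\]
\end{lemma}
\begin{proof}
Put $f(j)=d(w_0,w_j)$. By \eqref{convex}, $f(j)\leq\frac12(f(j-1)+f(j+1))+e_j$. Hence each of the $N$ increments of $f$ is at least $f(1)-2\sum_je_j$.
\end{proof}

\section{The Tikhonov-Mann iteration}\label{sec-TM}

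From now on, unless stated otherwise,
\[
\lambda_n=\lambda\in(0,1),\qquad\beta_n=\frac n{n+1},\qquad\kappa=\frac{1-\lambda}\lambda.
\]
An \emph{instance} consists of a CAT(0) space $X$, a convex set $C\subseteq X$, a nonexpansive mapping $T:C\to C$ with a fixed point $p$, and an anchor $u\in C$. Since $\beta_0=0$, we have $u_0=u$, and the points $x_n$ with $n\geq1$ do not depend on $x_0$. We take $x_0=u$.

The mapping $Sx=(1-\lambda)x+\lambda Tx$ is nonexpansive by \eqref{convex}, it has the same fixed points as $T$, and $x_{n+1}=Su_n$. Thus $(u_n)$ is the Halpern iteration of $S$ with weights $\frac1{n+1}$, as observed in \cite{CheKohLeu23}.

For $n,m\geq0$ and $g\geq1$, define
\begin{gather*}
\delta_n=d(x_n,x_{n+1}),\qquad s_n=n(n+1)\delta_n^2,\qquad q_n=\beta_n\,d^2(u,x_n),\\
E(m,g)=\frac1g\sum_{i=m}^{m+g-1}q_i-\frac{m(m+g)}{g^2}\,d^2(x_m,x_{m+g}).
\end{gather*}
Two special cases will be used often:
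\begin{equation}\label{def-EQ}
E_n:=E(n,1)=q_n-s_n,\qquad Q_g:=E(0,g)=\frac1g\sum_{i=0}^{g-1}(E_i+s_i).
\end{equation}

\begin{proposition}\label{prop-monotone}
For every $g\geq1$, the sequence $(E(m,g))_{m\geq0}$ is nondecreasing.
\end{proposition}
\begin{proof}
Let $n=m+g$, so that $\beta_n-\beta_m=\frac g{(m+1)(n+1)}$. We have $d(x_{m+1},x_{n+1})\leq d(u_m,u_n)$, and therefore \eqref{rays2} gives
\[
(m+1)(n+1)\,d^2(x_{m+1},x_{n+1})\leq mn\,d^2(x_m,x_n)+g(q_n-q_m).
\]
After division by $g^2$, this is the inequality $E(m,g)\leq E(m+1,g)$.
\end{proof}

\begin{lemma}\label{lem-bounds}
Assume that $d(u,p)\leq1$. Then, for all $n\geq1$:
\begin{enumerate}
\item\label{b1} $Q_n\leq1$ and $d(u,x_n)\leq2$;
\item\label{b2} $0=E_0\leq E_n\leq E_{n+1}\leq1$;
\item\label{b3} $s_n\leq4$, $\delta_n\leq\frac2{n+1}$ and $q_{n+1}-q_n\leq\frac{10}{n+1}$;
\item\label{b4} $\delta_{n+1}\leq d(u_n,u_{n+1})\leq\delta_n+\frac2{n^2}$.
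\end{enumerate}
\end{lemma}
\begin{proof}
(\ref{b1}) By \eqref{CN}, for all $i\geq0$,
\[
(i+1)d^2(x_{i+1},p)\leq(i+1)d^2(u_i,p)\leq1+i\,d^2(x_i,p)-q_i.
\]
Summing over $i<n$ yields $d^2(x_n,p)+Q_n\leq1$.

(\ref{b2}) The sequence $(E_n)$ is nondecreasing by Proposition~\ref{prop-monotone}. Its averages are at most $1$, by \eqref{def-EQ} and (\ref{b1}).

(\ref{b3}) Since $E_n\geq0$, we have $s_n\leq q_n\leq4\beta_n$, which gives the first two bounds. Also, $q_{n+1}-q_n\leq4(\beta_{n+1}-\beta_n)+4\delta_n\leq\frac{10}{n+1}$.

(\ref{b4}) Use the nonexpansiveness of $S$ and \eqref{rays1}.
\end{proof}

We also need the orbits of plane rotations. For $\zeta\in\CC$ with $|\zeta|=1$, put $\mu=1-\lambda+\lambda\zeta$ and $t=|1-\mu|$. Every $t\in[0,2\lambda]$ arises in this way, and
\begin{equation}\label{mu}
|\mu|^2=1-\kappa t^2,\qquad\text{so that}\quad|\mu|^{2n}\geq1-\kappa nt^2.
\end{equation}
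Let $\delta_n(\zeta)$ denote the step $\delta_n$ for the instance $C=\CC$, $Tz=\zeta z$, $u=1$.

\begin{lemma}\label{lem-rotation}
Let $L\geq2(\kappa+3)$ and $M_j=L^32^{2^j}$ for $j\geq0$. There are unimodular numbers $\zeta_*,\zeta_0,\zeta_1,\ldots$ and a constant $c_*>0$ such that
\begin{align*}
n\,\delta_n(\zeta_*)&\geq c_*&&\text{for }1\leq n\leq M_0,\\
n\,\delta_n(\zeta_j)&\geq1-\frac{\kappa+3}L&&\text{for }M_j\leq n\leq M_{j+1}.
\end{align*}
\end{lemma}
\begin{proof}
By induction, $x_n=\frac1n\sum_{i=1}^n\mu^i$ for $n\geq1$. Hence
\begin{equation}\label{rot-step}
(n+1)(x_{n+1}-x_n)=\mu^{n+1}-\frac1n\sum_{i=1}^n\mu^i.
\end{equation}
The right-hand side is a nonzero polynomial in $\mu$. So all but finitely many $\zeta$ can serve as $\zeta_*$.

For $t>0$, \eqref{mu} and \eqref{rot-step} give $(n+1)\delta_n(\zeta)\geq1-\kappa nt^2-\frac2{nt}$. Choose $\zeta_j$ with $t=L/M_j$; this is possible because $L/M_j\leq1/L\leq\lambda$. If $M_j\leq n\leq M_{j+1}$, then $nt\geq L$, $nt^2\leq1/L$ and $\frac n{n+1}\geq1-\frac1L$. The second estimate follows.
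\end{proof}

\section{Main theorems}\label{sec-main}

Recall that $\lambda\in(0,1)$ is fixed and $\beta_n=1-\frac1{n+1}$. The first theorem is a uniform estimate, whose numerical constant we have not tried to optimize.

\begin{theorem}\label{thm-sum}
For every instance,
\[
\sum_{n=2}^\infty\frac n{\ln n}\,d^2(x_n,x_{n+1})\leq\frac{5000}{\sqrt{1-\lambda}}\,d^2(u,p).
\]
\end{theorem}

The second theorem provides matching examples.

\begin{theorem}\label{thm-test}
Let $(\eps_n)_{n\geq1}$ be a nonincreasing sequence of positive numbers. Call an instance \emph{slow} if $d(x_n,x_{n+1})\geq\eps_n/n$ for all sufficiently large $n$. The following are equivalent:
\begin{enumerate}
\item\label{t1} $\displaystyle\sum_{n=2}^\infty\frac{\eps_n^2}{n\ln n}<\infty$;
\item\label{t2} there is a slow instance;
\item\label{t3} there is a slow instance in which $C=\ell^2$ and $T$ is a linear isometry;
\item\label{t4} there is a slow instance in which $C$ is the Euclidean space $\R^3$.
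\end{enumerate}
\end{theorem}

The mapping in (\ref{t4}) cannot in general be linear. For a linear nonexpansive mapping of a finite-dimensional Euclidean space, the powers of $S$ converge geometrically, and the operator form of \eqref{rot-step} gives $\delta_n=O(1/n^2)$. We do not know whether $\R^3$ can be replaced by $\R^2$.

The third theorem is the finite-time counterpart of the test. Its leading constant is exact and does not depend on $\lambda$.

\begin{theorem}\label{thm-loglog}
Let $\Gamma(n)$ be the supremum of $\min\limits_{1\leq i\leq n}i\,d(x_i,x_{i+1})$ over all instances with $d(u,p)\leq1$. Then
\[
\limn\Gamma(n)\sqrt{\log_2\ln n}=1.
\]
The same limit is obtained if only linear isometries of finite-dimensional Euclidean spaces, of arbitrary dimension, are allowed.
\end{theorem}

Since $\Gamma$ is nonincreasing, the least $n$ with $\Gamma(n)\leq1/k$ is $\exp\big(2^{(1+o(1))k^2}\big)$, as stated in the introduction.

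These results concern the steps, because the residual at $u_n$ leaves no such room for improvement. This is a by-product of the proofs.

\begin{corollary}\label{cor-residual}
For every instance, $\limn n\,d(x_n,x_{n+1})=0$. If $X$ is complete and $C$ is closed, then $\limn\lambda n\,d(u_n,Tu_n)=d(u,Fix(T))$.
\end{corollary}

The proofs are given in Section~\ref{sec-proofs}. Let us first comment on the hypotheses.

For $\lambda=1$, take $Tx=-x$ on $\R$ and $u=1$. Then \eqref{rot-step} gives $n\delta_n\to1$, so the series in Theorem~\ref{thm-sum} diverges. CAT(0) spaces cannot be replaced by $W$-hyperbolic spaces, or even by Banach spaces. Indeed, on complex $\ell^\infty$, take the diagonal operator with entries $\zeta_*,\zeta_0,\zeta_1,\ldots$ and the anchor $(1,1,\ldots)$. By Lemma~\ref{lem-rotation}, $n\delta_n\geq\min\{c_*,\frac12\}$ for all $n\geq1$.

The choice of $(\beta_n)$ in Theorem~\ref{thm-CL} is a critical one. For $\beta_n=\frac n{n+a}$ with $a\geq1$, \eqref{rays2} gives
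\[
(n+a)(n+a+1)\delta_{n+1}^2\leq n(n+1)\delta_n^2+a(q_{n+1}-q_n),
\]
and summation yields $(a-1)\sum n\delta_n^2\leq2a\,d^2(u,p)$. At $a=1$ this usual Lyapunov argument says nothing about summability. Theorems~\ref{thm-sum} and \ref{thm-test} show that a weaker estimate survives, and that the loss is a factor $\ln n$.

We now turn to earlier work. Cheval, Kohlenbach and Leu\c{s}tean \cite{CheKohLeu23} obtained their linear rates from a lemma of Sabach and Shtern \cite{SabSht17}. Lieder \cite{Lie21} proved the tight Hilbert space bound $\norm{u_n-Su_n}\leq2\norm{u-p}/(n+1)$ for arbitrary nonexpansive $S$. Pinto and Pischke \cite{PinPis25} obtained linear rates in Hadamard spaces for a Halpern iteration with adaptive weights. Bo\c t and Nguyen \cite{BotNgu24} proved an $O(1/t)$ bound on the velocity of the corresponding continuous flow and treated its discretizations, also for averaged mappings. Their $o(1/n)$ rate in \cite{BotNgu23} is for a different method, which uses momentum. Lower bounds of order $1/n$ for the worst-case residual at a prescribed time are due to Park and Ryu \cite{ParRyu22} and to Contreras and Cominetti \cite{ConCom23}. To our knowledge, the published general estimates for the iteration considered here stop at the order $1/n$, even in Hilbert spaces.

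Some ingredients of our proofs have precedents. The case $g=1$ of Proposition~\ref{prop-monotone} is, in essence, the Lyapunov inequality behind \cite{Lie21} and \cite[Theorem~2.4]{BotNgu24}. The idea that an orbit of an averaged mapping with nearly constant steps is nearly straight goes back to \cite{Ish76,BaiBruRei78,GoeKir83}. For firmly nonexpansive mappings in the linear setting, a mean-square bound on second differences of Halpern orbits appears in \cite[Section~6]{Zha26}; estimate \eqref{e-bound} below plays this role in CAT(0) spaces. Prescribing an orbit and extending the mapping by Kirszbraun's theorem is the method of Genel and Lindenstrauss \cite{GenLin75}.

\section{Proofs of the main theorems}\label{sec-proofs}

For the upper bounds we rescale the metric and assume that $d(u,p)\leq1$. (If $u=p$, the orbit is constant.) The first lemma finds an almost straight piece of the orbit. It is the only step in the upper bounds that uses $\lambda<1$ in an essential way.

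\begin{lemma}\label{lem-straight}
For all integers $g,m\geq1$ there is an integer $k$ with $m\leq k<2m$ such that
\[
d(x_k,x_{k+g})\geq g\delta_k-\frac2m-\frac{48g^2}{\sqrt{1-\lambda}\;m^{3/2}}.
\]
\end{lemma}
\begin{proof}
We work with the midpoints of the zigzag $x_n,u_n,x_{n+1},u_{n+1},\ldots$ For $n\geq1$, let
\begin{gather*}
w_{2n}=\midp(x_n,u_n),\qquad w_{2n+1}=\midp(u_n,x_{n+1}),\\
\ell_n=\delta_n+\frac2{n^2},\qquad\eta_n=\ell_n-\delta_{n+1}+\frac1{n^2}.
\end{gather*}
By Lemma~\ref{lem-bounds}, we have $\ell_n\leq4/n$ and $\eta_n\geq0$, and the three numbers $\delta_n$, $d(u_n,u_{n+1})$, $\delta_{n+1}$ are at most $\ell_n$. Consequently,
\begin{equation}\label{edges}
d(w_j,w_{j+1})\leq\frac{\ell_n}2\qquad\text{for }j=2n,\,2n+1,\,2n+2.
\end{equation}

Next we bound two chords from below. We have $u_n=(1-\tau_n)u+\tau_nw_{2n}$ with $\tau_n=\frac{2n}{2n+1}$, and $d(u,w_{2n})\leq2$. So \eqref{rays1} gives $\delta_{n+1}\leq d(u_n,u_{n+1})\leq d(w_{2n},w_{2n+2})+1/n^2$, that is,
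\begin{equation}\label{chord1}
d(w_{2n},w_{2n+2})\geq\ell_n-\eta_n.
\end{equation}
The function
\[
f(t)=d\big((1-t)u_n+tTu_n,\,(1-t)u_{n+1}+tTu_{n+1}\big)
\]
is convex, with $f(\lambda/2)=d(w_{2n+1},w_{2n+3})$, $f(\lambda)=\delta_{n+1}$ and $f(1)\leq\ell_n$. Write $\lambda=\theta\frac\lambda2+(1-\theta)$, where $\theta=\frac{1-\lambda}{1-\lambda/2}\in[1-\lambda,1]$. Then $\delta_{n+1}\leq\theta f(\lambda/2)+(1-\theta)\ell_n$, and hence
\begin{equation}\label{chord2}
d(w_{2n+1},w_{2n+3})\geq\ell_n-\frac{\eta_n}{1-\lambda}.
\end{equation}

Let $j\in\{2n+1,2n+2\}$, $D=d(w_{j-1},w_{j+1})$ and $e_j=d(w_j,\midp(w_{j-1},w_{j+1}))$. By \eqref{edges}, $D\leq\ell_n$. From \eqref{CN} and \eqref{edges}--\eqref{chord2} we get
\begin{equation}\label{e-bound}
e_j^2\leq\frac{\ell_n^2-D^2}4\leq\frac{\ell_n(\ell_n-D)}2\leq\frac{2\eta_n}{(1-\lambda)n}.
\end{equation}

Since $\eta_n=\delta_n-\delta_{n+1}+3/n^2$, telescoping gives $\sum_{n\geq m}\eta_n\leq8/m$. Each $n$ lies in at most $g$ of the $m$ windows $[k,k+g)$ with $m\leq k<2m$. So one of these windows satisfies
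\[
\sum_{n=k}^{k+g-1}\eta_n\leq\frac{8g}{m^2}.
\]
For this $k$, \eqref{e-bound} and the Cauchy-Schwarz inequality give
\[
\sum_{j=2k+1}^{2k+2g}e_j\leq\frac{8g}{\sqrt{1-\lambda}\;m^{3/2}}.
\]
Moreover, by \eqref{edges} and \eqref{chord1},
\[
d(w_{2k},w_{2k+1})\geq\frac{\ell_k}2-\eta_k\geq\frac{\delta_k}2-\frac{8g}{m^2}.
\]
Lemma~\ref{lem-polygon}, applied to $w_{2k},\ldots,w_{2k+2g}$, now yields
\[
d(w_{2k},w_{2k+2g})\geq g\delta_k-\frac{48g^2}{\sqrt{1-\lambda}\;m^{3/2}}.
\]
Finally, $d(w_{2n},x_n)=\frac{d(u,x_n)}{2(n+1)}\leq\frac1m$ for all $n\geq m$.
\end{proof}

All our upper bounds follow from the next inequality.

\begin{proposition}\label{prop-key}
Let $c=400/\sqrt{1-\lambda}$. For all integers $g,m\geq1$,
\begin{equation}\label{key}
\frac1g\sum_{i=0}^{g-1}(E_i+s_i)\leq E_{2m}+c\left(\frac1g+\frac g{\sqrt m}\right).
\end{equation}
\end{proposition}
\begin{proof}
Let $k$ be given by Lemma~\ref{lem-straight}, and put $\omega=\frac4g+\frac{96g}{\sqrt{(1-\lambda)m}}$. Since $k<2m$, we have $\frac kg\,d(x_k,x_{k+g})\geq k\delta_k-\omega$. As $0\leq k\delta_k\leq2$, it follows that
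\[
\frac{k(k+g)}{g^2}\,d^2(x_k,x_{k+g})\geq(k\delta_k)^2-4\omega\geq s_k-\frac4m-4\omega.
\]
By Lemma~\ref{lem-bounds}.(\ref{b3}), $q_i\leq q_k+10g/m$ for $k\leq i<k+g$. Using Proposition~\ref{prop-monotone} for the lags $g$ and $1$, we obtain
\[
Q_g\leq E(k,g)\leq E_k+\frac{14g}m+4\omega\leq E_{2m}+\frac{16}g+\frac{398g}{\sqrt{(1-\lambda)m}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm-sum}}

Put $\bar s_j=2^{-j}\sum_{i<2^j}s_i$ and $N_r=2^{2^r}$. Let $r\geq1$ and $2^r\leq j<2^{r+1}$, and apply \eqref{key} with $g=2^j$ and $m=g^4$. We have $2m\leq N_{r+3}$ and $N_{r-1}\leq2^{j/2}$. By Lemma~\ref{lem-bounds}.(\ref{b2}),
\[
\frac1g\sum_{i<g}E_i\geq\Big(1-\frac{N_{r-1}}g\Big)E_{N_{r-1}}\geq E_{N_{r-1}}-2^{-j/2}.
\]
Therefore
\[
\bar s_j\leq E_{N_{r+3}}-E_{N_{r-1}}+(2c+1)2^{-j/2}.
\]
The sum of $1/j$ over $2^r\leq j<2^{r+1}$ is at most $1$. Also, $\sum_{r\geq1}(E_{N_{r+3}}-E_{N_{r-1}})\leq4$ and $\sum_{j\geq2}2^{-j/2}/j\leq1$. Hence $\sum_{j\geq2}\bar s_j/j\leq2c+5$.

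For $j\geq2$ and $2^{j-1}\leq n<2^j$, we have
\[
\frac{n\delta_n^2}{\ln n}\leq\frac{s_n}{n\ln n}\leq\frac{6s_n}{j2^j}.
\]
So the series in the theorem is at most $12c+30\leq5000/\sqrt{1-\lambda}$.\qed

\subsection{Proof of Theorem~\ref{thm-loglog}}

\emph{Upper bound.} Let $J\geq2$ be an integer, $L=J^2$ and $n\geq(2L^4)^{2^J}$. Put $\sigma=\min_{1\leq i\leq n}s_i\leq4$. Define $N_0=1$ and $N_{j+1}=2L^4N_j^2$. Then $2L^4N_j=(2L^4)^{2^j}$, so $N_J\leq n$.

For $0\leq j<J$, apply \eqref{key} with $g=LN_j$ and $m=L^2g^2$, so that $2m=N_{j+1}$. For $N_j\leq i<g$ we have $E_i+s_i\geq E_{N_j}+\sigma$, and the remaining terms are nonnegative. Thus
\[
\Big(1-\frac1L\Big)(E_{N_j}+\sigma)\leq E_{N_{j+1}}+\frac{2c}L,
\]
which implies $\sigma\leq E_{N_{j+1}}-E_{N_j}+(2c+5)/L$. Average over $j$ and use $(i\delta_i)^2\leq s_i$ to get
\[
\Gamma(n)^2\leq\frac1J+\frac{2c+5}{J^2}\qquad\text{whenever }n\geq(2J^8)^{2^J}.
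\]
The largest admissible $J$ is $(1+o(1))\log_2\ln n$. Hence $\limsup_n\Gamma(n)\sqrt{\log_2\ln n}\leq1$.

\emph{Lower bound.} Fix $L\geq2(\kappa+3)$ and use the notation of Lemma~\ref{lem-rotation}. For $n\geq4$, let $J=\lceil\log_2\log_2n\rceil$, so that $n\leq M_J$. On $\CC^{J+1}=\R^{2J+2}$, take the diagonal isometry with entries $\zeta_*,\zeta_0,\ldots,\zeta_{J-1}$, the fixed point $p=0$ and the unit anchor
\[
u=\frac{(c_*^{-1},1,\ldots,1)}{\sqrt{J+c_*^{-2}}}.
\]
The iteration acts coordinatewise, and every $i\leq n$ is covered by one of the estimates of Lemma~\ref{lem-rotation}. Therefore
\[
\min_{1\leq i\leq n}i\delta_i\geq\frac{1-(\kappa+3)/L}{\sqrt{J+c_*^{-2}}}.
\]
Here $c_*$ depends only on $L$ and $\lambda$. Let $n\to\infty$ and then $L\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm-test}}

Each of (\ref{t3}) and (\ref{t4}) implies (\ref{t2}), and (\ref{t2}) implies (\ref{t1}) by Theorem~\ref{thm-sum}. Assume now (\ref{t1}). If $N_j\to\infty$ and $\ln N_{j+1}/\ln N_j$ tends to a real limit greater than $1$, then
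\begin{equation}\label{condense}
\sum_j\eps_{\lceil N_j\rceil}^2<\infty.
\end{equation}
Indeed, $(\eps_n)$ is nonincreasing, and the sum of $\frac1{n\ln n}$ over $N_{j-1}<n\leq N_j$ tends to a positive limit.

To prove (\ref{t3}), take $L=2(\kappa+3)$ in Lemma~\ref{lem-rotation}. Let $T$ be the diagonal operator with entries $(\zeta_j)_{j\geq0}$ on complex $\ell^2$, regarded as a real Hilbert space. The anchor $u=(2\eps_{\lceil M_j\rceil})_{j\geq0}$ belongs to $\ell^2$ by \eqref{condense}. For $M_j\leq n\leq M_{j+1}$, the $j$-th coordinate gives $n\delta_n\geq\eps_{\lceil M_j\rceil}\geq\eps_n$.

It remains to prove (\ref{t4}). We identify $\R^3$ with $\CC\times\R$ and take $u=0$. The orbit will spiral around the real axis, at a frequency that is lowered from time to time. At each change, it advances a little along the axis. This advance keeps the steps large and compensates for the expansion caused by the change.

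Given a sequence $(v_n)$ in $\R^3$ with $v_0=0$, put
\[
u_n=\frac{v_n}{n+1},\qquad\hat u_n=u_n+\frac{v_{n+1}-v_n}{\lambda(n+1)}.
\]
Suppose that
\begin{equation}\label{interp}
\norm{\hat u_n-\hat u_m}\leq\norm{u_n-u_m}\qquad\text{for all }0\leq m<n.
\end{equation}
Kirszbraun's theorem \cite{Kir34} says that a nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space. So there is a nonexpansive $T:\R^3\to\R^3$ with $Tu_n=\hat u_n$ for all $n$. By induction, its Tikhonov-Mann iteration is $x_n=v_n/n$ for $n\geq1$. We construct a suitable $(v_n)$ in five steps.

\medskip
\noindent\emph{Step 1: the scales.} Define
\[
N_j=\exp\big((3/2)^j\big),\quad\rho_1=\eps_{\lceil N_0\rceil},\quad\rho_{j+1}=\max\{\rho_j/2,\eps_{\lceil N_j\rceil}\},\quad D_j=\rho_jN_j.
\]
Then $\rho_j/2\leq\rho_{j+1}\leq\rho_j$, and $\rho_j\geq\eps_n$ for $n\geq N_{j-1}$. Since $\rho_{j+1}^2\leq\rho_j^2/4+\eps_{\lceil N_j\rceil}^2$, \eqref{condense} gives $\sum\rho_j^2<\infty$. As $\rho_j\geq2^{1-j}\rho_1$ and $N_{j+1}=N_j^{3/2}$, we can choose $j_0$ such that $\sum_{j\geq j_0}\rho_j^2\leq\frac1{100}$ and
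\[
N_{j+1}\geq4N_j,\qquad D_j\geq4/\lambda,\qquad D_j^2\geq2\kappa N_{j+1}\qquad\text{for }j\geq j_0.
\]
From now on, only scales of index at least $j_0$ are used. For these, $\rho_j\leq\frac1{10}$ and $D_j\leq D_{j+1}$. Put
\[
I_j=[N_j,N_{j+1}),\qquad G_j(r)=[N_j-rD_j,N_j+rD_j].
\]
The intervals $G_j(5)\subseteq[N_j/2,3N_j/2]$ are pairwise disjoint. Choose unimodular numbers $\zeta_j$, unrelated to the earlier ones, such that $\mu_j=1-\lambda+\lambda\zeta_j$ satisfies $|1-\mu_j|=1/D_j$. By \eqref{mu}, $\frac12\leq|\mu_j|^n\leq1$ for $n\leq N_{j+1}$.

\medskip
\noindent\emph{Step 2: the orbit.} Fix smooth nondecreasing functions $\varphi,\chi:\R\to[0,1]$ such that
\begin{itemize}
\item $\varphi=0$ on $(-\infty,-5]$, $\varphi=1$ on $[5,\infty)$, and $\varphi'\geq\frac1{20}$ on $[-4,4]$;
\item $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.
\end{itemize}
For constants $a,b\in(0,1]$ to be chosen, define
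\begin{gather*}
h(x)=a\sum_j\rho_j^2\,\varphi\Big(\frac{x-N_j}{D_j}\Big),\qquad
\chi_j(x)=\chi\Big(\frac{x-N_j}{D_j}\Big)\chi\Big(\frac{N_{j+1}-x}{D_{j+1}}\Big),\\
A_n=\frac1{n+1}\sum_{i=0}^n(1-\lambda)^i,\qquad U_n=1-A_n+h(n),\\
V_n=b\sum_j\rho_jD_j\chi_j(n)\mu_j^n,\qquad v_n=\big(V_n,(n+1)U_n\big).
\end{gather*}
Then $v_0=0$. Write $u_n=(\xi_n,U_n)$ and $\hat u_n=(\hat\xi_n,\hat U_n)$. Below, $P\lesssim P'$ means that $P\leq C_0P'$ for a constant $C_0$ depending only on $\lambda$, $\varphi$ and $\chi$.

\medskip
\noindent\emph{Step 3: the real coordinate contracts.} We have $(n+2)A_{n+1}=1+(1-\lambda)(n+1)A_n$, from which
\[
\hat U_n=1+h(n)+\frac{r_n}\lambda,\qquad\text{where}\quad r_n=h(n+1)-h(n)+\frac{h(n+1)}{n+1}.
\]
Furthermore,
\[
A_n-A_{n+1}=\frac{\sum_{i=0}^n\big((1-\lambda)^i-(1-\lambda)^{n+1}\big)}{(n+1)(n+2)}\geq\frac\lambda{(n+1)(n+2)}.
\]
For $x\geq0$ we have $0\leq h(x)\leq a$, $0\leq h'(x)\lesssim a/(x+1)$ and $|h''(x)|\lesssim a/(x+1)^2$. Hence $|r_{n+1}-r_n|\lesssim a/((n+1)(n+2))$. We fix $a$ so small that $|r_{n+1}-r_n|\leq\frac\lambda2(A_n-A_{n+1})$ for all $n$. For $m<n$, this gives
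\begin{align*}
U_n-U_m&=h(n)-h(m)+(A_m-A_n),\\
|\hat U_n-\hat U_m|&\leq h(n)-h(m)+\tfrac12(A_m-A_n).
\end{align*}
Therefore
\begin{equation}\label{gain}
|U_n-U_m|^2-|\hat U_n-\hat U_m|^2\geq\frac{\lambda(n-m)\big(h(n)-h(m)\big)}{(m+1)(n+1)}=:\mathcal G(m,n).
\end{equation}

\medskip
\noindent\emph{Step 4: the complex coordinate expands by less.} We show that, for small $b$,
\begin{equation}\label{loss}
\mathcal L(m,n):=|\hat\xi_n-\hat\xi_m|^2-|\xi_n-\xi_m|^2\leq\mathcal G(m,n)\qquad\text{for all }m<n.
\end{equation}
Together with \eqref{gain}, this proves \eqref{interp}.

For $i<N_{j_0}$ we have $\xi_i=\hat\xi_i=0$. For $i\in I_j$, only the $j$-th term contributes to $V_i$ and $V_{i+1}$, and
\begin{equation}\label{psi}
\hat\xi_i=\zeta_j\xi_i+\psi_i,\qquad\psi_i=\frac{b\rho_jD_j\big(\chi_j(i+1)-\chi_j(i)\big)\mu_j^{i+1}}{\lambda(i+1)}.
\end{equation}
Here $\psi_i=0$ unless $i\in G_j(3)\cup G_{j+1}(3)$. Also, $|V_i|\leq b\rho_jD_j$ and $|V_{i+1}-V_i|\lesssim b\rho_j$. Since $1\leq D_j=\rho_jN_j\leq\rho_j(i+1)$, we obtain
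\begin{equation}\label{sizes}
|\xi_i|+|\hat\xi_i|\lesssim b\rho_j^2,\qquad|\hat\xi_i-\xi_i|+|\xi_{i+1}-\xi_i|\lesssim\frac{b\rho_j}{i+1}\qquad(i\in I_j).
\end{equation}

Suppose first that $[m,n]$ meets none of the intervals $G_k(3)$. Then either $n<N_{j_0}$, or $m$ and $n$ lie in the same $I_j$ and $\psi_m=\psi_n=0$. In both cases $\mathcal L(m,n)=0$.

Otherwise, let $k$ be the least index such that $[m,n]$ meets $G_k(3)$, and put $g=n-m$. Then $m+1\leq2N_k$. Every $I_j$ that meets $[m,n]$ has $j\geq k-1$, so that $\rho_j\leq2\rho_k$. We distinguish two cases.

\smallskip
\emph{Case 1: $g>D_k/2$.} The intersection of $[m,n]$ with $G_k(4)$ has length at least $D_k/2$, so $h(n)-h(m)\geq a\rho_k^2/40$. Moreover, $\frac g{n+1}=\frac g{m+1+g}\geq\rho_k/5$. Thus
\[
\mathcal G(m,n)\geq\frac{\lambda a\rho_k^3}{200(m+1)}.
\]
On the other hand, \eqref{sizes} gives
\[
\mathcal L(m,n)\leq\big(|\hat\xi_m-\xi_m|+|\hat\xi_n-\xi_n|\big)\big(|\hat\xi_n-\hat\xi_m|+|\xi_n-\xi_m|\big)\lesssim\frac{b^2\rho_k^3}{m+1}.
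\]

\emph{Case 2: $g\leq D_k/2$.} Now $[m,n+1]\subseteq G_k(4)$. Hence $h(n)-h(m)\geq a\rho_kg/(20N_k)$ and
\[
\mathcal G(m,n)\geq\frac{\lambda a\rho_kg^2}{80N_k^3}.
\]
If $m<N_k\leq n$, then $[m,n+1]\subseteq G_k(1)$, where $V$ vanishes, so $\mathcal L(m,n)=0$. The same conclusion holds if $n<N_{j_0}$. We may therefore assume that $m,n\in I_j$ with $j\in\{k-1,k\}$.

On $G_k(4)$, the function $\chi_j(x)$ equals $\chi(\pm(x-N_k)/D_k)$. Its first and second differences are thus $\lesssim1/D_k$ and $\lesssim1/D_k^2$, respectively. Using $|1-\mu_j|=1/D_j$ and $D_j\leq D_k$ in \eqref{psi}, we get, for $m\leq i<n$,
\[
|\psi_{i+1}-\psi_i|\lesssim\frac{b\rho_jD_j}{N_k}\Big(\frac1{D_k^2}+\frac1{D_jD_k}+\frac1{D_kN_k}\Big)\lesssim\frac b{N_k^2}.
\]
By \eqref{sizes}, $|\xi_n-\xi_m|\lesssim b\rho_kg/N_k$. Since $|\zeta_j|=1$ and $1/N_k\leq\rho_k$, it follows that
\[
\mathcal L(m,n)\leq2|\xi_n-\xi_m||\psi_n-\psi_m|+|\psi_n-\psi_m|^2\lesssim\frac{b^2\rho_kg^2}{N_k^3}.
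\]

In both cases $\mathcal L(m,n)\lesssim(b^2/a)\,\mathcal G(m,n)$. So we can fix $b>0$ for which \eqref{loss} holds.

\medskip
\noindent\emph{Step 5: the resulting instance is slow, up to scaling.} We now have $T$. By \eqref{sizes} and Step~3, $(u_n)$ and $(\hat u_n)$ both converge to $(0,1+\sup h)$. This point is therefore fixed by $T$.

Let $n\in I_j$ lie outside $G_j(3)\cup G_{j+1}(3)$. Then $V_{n+1}=\mu_jV_n$ and $|V_n|\geq b\rho_jD_j/2$. The complex coordinate of $x_n=v_n/n$ gives
\[
(n+1)\delta_n\geq|V_n|\,\Big|\mu_j-1-\frac1n\Big|\geq\frac{b\rho_jD_j}2\Big(\frac1{D_j}-\frac1{N_j}\Big)\geq\frac{b\rho_j}4\geq\frac{b\eps_n}4.
\]
If instead $n\in G_k(3)$, we use the real coordinate of $x_n$, which is $(1+\frac1n)U_n$. As $0\leq U_n\leq2$ and $N_k/2\leq n$,
\[
n\delta_n\geq n(U_{n+1}-U_n)-\frac2n\geq\rho_k\Big(\frac a{40}-\frac4{D_k}\Big).
\]
For large $k$ this is at least $a\rho_k/80\geq a\eps_n/80$, because $D_k\to\infty$ and $n\geq N_{k-1}$.

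Hence $n\delta_n\geq c_0\eps_n$ for some $c_0>0$ and all large $n$. Replacing $T$ by $x\mapsto T(c_0x)/c_0$ multiplies the orbit by $1/c_0$ and produces a slow instance.\qed

\subsection{Proof of Corollary~\ref{cor-residual}}

Let $E_\infty=\lim E_n$. Letting $m\to\infty$ in \eqref{key}, we get $\frac1g\sum_{i<g}(E_i+s_i)\leq E_\infty+c/g$. Hence $\frac1g\sum_{i<g}s_i\to0$.

Suppose that $n\delta_n\geq\eps$, where $0<\eps\leq2$. For $(1-\eps/16)n\leq i\leq n$, Lemma~\ref{lem-bounds}.(\ref{b4}) gives $\delta_i\geq\delta_n-2(n-i)/i^2\geq\eps/(2n)$, so $s_i\geq\eps^2/6$. Then $\sum_{i\leq n}s_i\geq\eps^3n/96$, which can hold for only finitely many $n$. Thus $n\delta_n\to0$.

Next, $\lambda d(u_n,Tu_n)=d(u_n,x_{n+1})$ differs from $d(u_n,x_n)=d(u,x_n)/(n+1)$ by at most $\delta_n$. By Saejung's theorem \cite{Sae10}, the Halpern iteration with weights $\frac1{n+1}$ of a nonexpansive self-mapping of a closed convex subset of a complete CAT(0) space converges to the fixed point nearest to the anchor, provided that fixed points exist. Applied to $S$, it gives $d(u,x_n)\to d(u,Fix(T))$, and the second assertion follows.\qed

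\section{The Tikhonov-Douglas-Rachford and forward-backward algorithms}

Let $H$ be a real Hilbert space and $\gamma>0$. For a maximally monotone operator $A$ on $H$, write $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$ and $R_{\gamma A}=2J_{\gamma A}-\mathrm{Id}$. Both mappings are nonexpansive. Conversely, every nonexpansive $T:H\to H$ equals $R_{\gamma A}$ for some maximally monotone $A$, and then $\mathrm{zer}\,A=Fix(T)$; see \cite[Chapter~23]{BauCom17}. We keep $\beta_n=1-\frac1{n+1}$ and $u_n=(1-\beta_n)u+\beta_nx_n$, and we let $(\eps_n)$ be a nonincreasing positive sequence.

\subsection{The Tikhonov-Douglas-Rachford algorithm}

For maximally monotone $A,B$ with $\mathrm{zer}(A+B)\neq\emptyset$ and for $\lambda\in(0,2)$, consider
\[
y_n=J_{\gamma B}u_n,\qquad z_n=J_{\gamma A}(2y_n-u_n),\qquad x_{n+1}=u_n+\lambda(z_n-y_n).
\]
By \cite[Section~6.1]{CheLeu22}, this is the Tikhonov-Mann iteration with parameter $\lambda/2$ for the mapping $R_{\gamma A}R_{\gamma B}$, which has a fixed point.

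\begin{proposition}\label{prop-DR}
If $(w_n)$ is any of the sequences $(x_n)$, $(u_n)$, $(y_n)$, $(z_n)$, then
\[
\sum_{n=2}^\infty\frac n{\ln n}\norm{w_{n+1}-w_n}^2<\infty.
\]
There are $H,A,B,u$ with $\norm{x_{n+1}-x_n}\geq\eps_n/n$ for all large $n$ if and only if $\sum\eps_n^2/(n\ln n)<\infty$. In that case one can take $H=\R^3$. Alternatively, one can take for $A$ and $B$ the normal cones of two closed subspaces of $\ell^2$.
\end{proposition}
\begin{proof}
Theorem~\ref{thm-sum} gives the estimate for $(x_n)$, and Lemma~\ref{lem-bounds}.(\ref{b4}) transfers it to $(u_n)$. The points $y_n$ and $z_n=J_{\gamma A}R_{\gamma B}u_n$ are nonexpansive functions of $u_n$, so it holds for them as well. This also proves the ``only if'' part.

For the converse, apply Theorem~\ref{thm-test} with parameter $\lambda/2$. In $\R^3$, take $B=0$ and $R_{\gamma A}=T$. In $\ell^2$, the isometry constructed in the proof is a direct sum of plane rotations, and each rotation is a product of reflections in two lines. Taking direct sums of these lines gives two closed subspaces whose reflections have product $T$.
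\end{proof}

\subsection{The Tikhonov-forward-backward algorithm}

Let $\vartheta>0$, $\gamma\in(0,2\vartheta]$ and $0<\lambda<2-\frac\gamma{2\vartheta}$. For a maximally monotone $A$ and a $\vartheta$-cocoercive $B:H\to H$ with $\mathrm{zer}(A+B)\neq\emptyset$, consider
\[
x_{n+1}=(1-\lambda)u_n+\lambda J_{\gamma A}(u_n-\gamma Bu_n).
\]

\begin{proposition}
There are $H,A,B,u$ with $\norm{x_{n+1}-x_n}\geq\eps_n/n$ for all large $n$ if and only if $\sum\eps_n^2/(n\ln n)<\infty$. In that case one can take $H=\R^3$.
\end{proposition}
\begin{proof}
By \cite[Section~6.2]{CheLeu22}, $(x_n)$ is the Tikhonov-Mann iteration of a nonexpansive mapping with a fixed point, with parameter $\frac{2\vartheta\lambda}{4\vartheta-\gamma}\in(0,1)$. So Theorem~\ref{thm-sum} gives the ``only if'' part. For $B=0$, the algorithm is the Tikhonov-Mann iteration of $R_{\gamma A}$ with parameter $\lambda/2$, and the converse follows as in Proposition~\ref{prop-DR}.
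\end{proof}

\end{document}
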